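\documentclass[11pt]{article}

\usepackage{algorithm}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\bits}{\{0,1\}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\sgn}{\operatorname{sgn}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\Fwd}{\mathsf{Forward}}
\newcommand{\CS}{\mathsf{CS}}
\newcommand{\shift}{\mathcal{SHIFT}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Computational Separation between Privacy and \\ Replicability from One-Way Permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every differentially private algorithm that uses $n$ samples can be converted into a replicable algorithm that uses roughly $n^2$ samples. Bun et al.~(STOC 2023) showed that this conversion can be made efficient if one-way functions do not exist, and that it cannot if rerandomizable public-key encryption exists. They asked which assumption is really needed. We show that public-key cryptography is not needed to rule out the conversion. From any one-way permutation, we construct a problem on $d$-bit examples that a polynomial-time locally private algorithm solves with $O(1)$ samples, while every polynomial-time replicable algorithm needs nearly $\sqrt d$ samples. Any injective or regular one-way function gives an arbitrarily large polynomial gap, and hence rules out efficient correlated sampling. The gap is in the sample complexity of efficient algorithms: with $\poly(d)$ samples, our problem can be solved replicably and efficiently.
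\end{abstract}

\section{Introduction}

Conclusions drawn from data should not hinge on which individuals happened to be sampled. Differential privacy~\cite{DMNS06} and replicability~\cite{ILPS22} are two ways to make this demand precise. A private algorithm has nearly the same output \emph{distribution} on similar samples. A replicable algorithm, run twice with the same coins on independent samples, usually returns the same \emph{output}.

Statistically, the two notions are almost interchangeable. Replicable algorithms can be made private, and this direction is computationally efficient~\cite{GKM21, BGH23}. The other direction relies on \emph{correlated sampling}, which uses shared coins to draw identical samples from two nearby distributions. The known procedures for correlated sampling take exponential time. Bun, Gaboardi, Hopkins, Impagliazzo, Lei, Pitassi, Sivakumar, and Sorrell showed that the complexity of this step is a cryptographic matter.

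\begin{theorem}[Informal~\cite{BGH23}] \label{thm:known}
A statistical problem with a finite output space that is privately solvable with $n$ samples is replicably solvable with $\tilde O(n^2)$ samples. If one-way functions do not exist, the conversion can preserve polynomial running time. If suitable rerandomizable public-key encryption exists, it cannot.
\end{theorem}

These two hypotheses are far apart. Public-key encryption, even without rerandomization, cannot be built from one-way permutations by relativizing techniques~\cite{IR89}. So Theorem~\ref{thm:known} leaves room for a world in which symmetric cryptography is secure and the conversion is nevertheless efficient. We show that a one-way permutation already makes the conversion impossible.

\begin{theorem}[Informal] \label{thm:main}
Assume that one-way permutations exist, and let $\eta > 0$. There is a statistical problem on $d$-bit examples such that:
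\begin{enumerate}
\item A polynomial-time, purely differentially private algorithm solves it with $O(1)$ samples. The algorithm is local and non-interactive.
\item An inefficient replicable algorithm solves it with $O(1)$ samples.
\item Every polynomial-time replicable algorithm needs $d^{1/2 - \eta}$ samples.
\end{enumerate}
\end{theorem}

Thus no function of $n$, however fast it grows, bounds the sample cost of an efficient conversion. Permutations are not essential. A function is \emph{regular} if all of its images have equally many preimages, as is the case for injective functions.

\begin{theorem}[Informal] \label{thm:main-regular}
Assume that regular one-way functions exist, and let $\eta > 0$. Some problem on $d$-bit examples has a polynomial-time, approximately private algorithm using $d^{\eta}$ samples, while polynomial-time replicable algorithms need $d^{1/2-\eta}$ samples. Moreover, there is no polynomial-time correlated sampler for distributions described by circuits.
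\end{theorem}

The problem of finding the minimal cryptographic assumptions that separate privacy from replicability was posed in~\cite{BGH23}. For the conversion in Theorem~\ref{thm:known} and for correlated sampling, our results determine the assumption up to regularity: one-way functions are necessary for hardness, and regular one-way functions are sufficient. Two parts of the problem remain open. We do not remove regularity. We also do not obtain the stronger conclusion that~\cite{BGH23} draws from public-key assumptions, namely a problem with no efficient replicable algorithm at any polynomial sample size. Section~\ref{sec:comparison} gives a detailed comparison.

To our knowledge, no separation between these notions was previously known from a symmetric primitive.\footnote{The overview in~\cite{KKVZ24} describes the separation of~\cite{BGH23} as following from one-way functions. The construction in~\cite{BGH23} uses rerandomizable public-key encryption. One-way functions appear there as a necessary condition.} Other work on the computational side of replicability includes~\cite{KKVZ24, NST26}. The use of cryptography to force efficient algorithms to take extra samples goes back to~\cite{DGR99, Ser00}.

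\paragraph{Proof idea of Theorem~\ref{thm:main}.}
Our argument has a parallel in Bun's separation of private learning from online learning~\cite{Bun20}, which uses the one-way sequences of Blum~\cite{Blu94}. These are labeled states that are easy to generate in the forward direction, but whose labels are unpredictable to anyone who meets them in reverse. An online learner fails because an adversary chooses the order. A private learner succeeds because it can compute forward from its examples to a state that no longer depends on which example it started from. That state is unique, and as a result Blum's class is replicably learnable too~\cite{KKVZ24}.

Our forward computation is random, so that it forgets the example only in distribution. With a one-way permutation, one can generate a state $\sigma$ with a chosen label $b(\sigma) \in \{\pm 1\}$, in such a way that $\sigma$ is uniform if the label is. The label of a uniform state supplied by someone else is unpredictable. In our problem, each example reveals a random subset of $T$ secret shifts $\ell_1, \dots, \ell_T$. The goal is to output $w_1, \dots, w_T$ so that the labels of the states $w_i \oplus \ell_i$ sum to at least $6\sqrt T$. A private algorithm computes forward and biases each label by about $1/\sqrt T$. Its output has density close to $1$ whatever its example is.

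There is no adversary here to reverse the order, but replicability has the same effect. We show that the likely output of an $N$-sample algorithm depends on only $O(N)$ of the shifts, in the sense of total influence. In the other coordinates, the algorithm has in effect chosen $w_i$ before seeing $\ell_i$. The state $w_i \oplus \ell_i$ is then supplied from outside, and an efficient algorithm cannot bias its label. The sum of the labels exceeds its ordinary fluctuation by only $O(N)$, which forces $N = \Omega(\sqrt T)$.

\section{Preliminaries}

All objects are indexed by a security parameter $\lambda$, which we usually omit. One-way functions are assumed secure against polynomial-size circuits. We write $\TV$ for total variation distance. The \emph{density} of a distribution on a finite set is always taken with respect to the uniform distribution.

\subsection{Statistical Problems}

As in~\cite{BGH23}, a \emph{statistical problem} consists of an example space $X$, an output space $W$, a family of distributions on $X$, and a set of \emph{correct} outputs for each distribution in the family. Examples are encoded with $d = d(\lambda)$ bits. A randomized algorithm $A : X^n \to W$ \emph{solves the problem with failure probability $\beta$} if, for every $\cD$ in the family, its output on $S \sim \cD^n$ is correct with probability at least $1-\beta$.

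\subsection{Replicability}

\begin{definition}[Replicability~\cite{ILPS22}]
An algorithm $A : X^n \to W$ with coins $r$ is \emph{$\rho$-replicable} if for every distribution $\cD$ on $X$,
\[\Pr_{S, S' \sim \cD^n,\ r}[A(S; r) = A(S'; r)] \ge 1 - \rho.\]
\end{definition}

Our lower bound uses this condition only for distributions in the problem's family.

\subsection{Differential Privacy}

\begin{definition}[Differential Privacy~\cite{DMNS06}]
An algorithm $M : X^n \to W$ is \emph{$(\eps, \delta)$-differentially private} if $\Pr[M(S) \in E] \le e^\eps \Pr[M(S') \in E] + \delta$ for all $E \subseteq W$ and all $S, S' \in X^n$ that differ in one example. When $\delta = 0$ we call it \emph{purely} $\eps$-differentially private.
\end{definition}

Our algorithms have a more restrictive form. We call $M$ \emph{locally $(\eps,\delta)$-private} if it outputs $(R_1(x^1), \dots, R_n(x^n))$ on examples $x^1, \dots, x^n$, where the $R_j$ use independent coins and each is $(\eps, \delta)$-differentially private as a function of its one example. This is the non-interactive local model~\cite{KLNRS11}. Every such $M$ is $(\eps,\delta)$-differentially private.

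\section{Biasing Shifted Labels}

\subsection{One-Way Steps} \label{sec:steps}

Our primitive resembles one step of a one-way sequence. Unlike in~\cite{Blu94, Bun20}, where valid states are rare, every string will be a state. The following definition captures hardness in the reverse direction. Real-valued labels are allowed for the sake of Appendix~\ref{app:regular}.

\begin{definition} \label{def:labeling}
A \emph{labeling} is a function $b : \bits^m \to [-1,1]$, where $m \le \poly(\lambda)$, with mean zero under the uniform distribution. Let
\[\nu(s) = \max_{\varphi} \Big| \E_{\sigma \sim \bits^m} [\varphi(\sigma)\, b(\sigma)] \Big|,\]
where $\varphi : \bits^m \to \bits$ ranges over circuits of size at most $s$. The labeling is \emph{unpredictable} if $\nu(s(\lambda))$ is negligible for every polynomial $s$.
\end{definition}

Let $f$ be a one-way permutation of $\bits^\lambda$ and set $m = 2\lambda+1$. Every $\sigma \in \bits^m$ can be written uniquely as $(f(u), v, a)$ with $u, v \in \bits^\lambda$ and $a \in \bits$. Define
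\begin{equation} \label{eq:label}
b(f(u), v, a) = (-1)^{\langle u, v \rangle + a}.
\end{equation}

\begin{proposition} \label{prop:forward}
The labeling~\eqref{eq:label} takes each value $z \in \{\pm1\}$ on exactly half of the states. There is a polynomial-time algorithm $\Fwd(z)$ that outputs a uniformly random state with label $z$.
\end{proposition}

\begin{proof}
For each $u$ and $v$, exactly one choice of $a$ gives label $z$. Draw $u$ and $v$ uniformly and output $(f(u), v, a)$ for that $a$.
\end{proof}

\begin{proposition} \label{prop:reverse}
The labeling~\eqref{eq:label} is unpredictable.
\end{proposition}

\begin{proof}
The Goldreich--Levin theorem~\cite{GL89} states that if $f$ is one-way, then no polynomial-size circuit predicts $\langle u, v \rangle \bmod 2$ from $(f(u), v)$ with non-negligible advantage, for uniform $u$ and $v$. For any circuit $\varphi$,
\[\E_\sigma[\varphi(\sigma) b(\sigma)] = \frac12 \E_{u,v}\Big[ \big(\varphi(f(u),v,0) - \varphi(f(u),v,1)\big) (-1)^{\langle u, v\rangle}\Big].\]
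The difference lies in $\{-1,0,1\}$, so it is the mean of an efficient randomized $\pm1$-valued predictor. Hence the right side is negligible.
\end{proof}

We can now define the problem. It has a labeling $b$ and an integer $T$ as parameters.

\begin{definition}[The problem $\shift_{b,T}$]
Examples lie in $X = (\bits^m \cup \{\bot\})^T$, so $d = (m+1)T$. Outputs lie in $W = (\bits^m)^T$. For $\ell \in (\bits^m)^T$ and $t \in [0,1]^T$, let $\cD_{\ell, t}$ be the distribution of an example $x$ with independent coordinates
\[x_i = \begin{cases} \ell_i & \text{with probability } t_i, \\ \bot & \text{otherwise.}\end{cases}\]
The family consists of all $\cD_{\ell,t}$ with $t \in (0,1]^T$ and $\sum_i t_i \ge T/4$. An output $w$ is correct for $\cD_{\ell,t}$ if
\[Z(w, \ell) := \frac{1}{\sqrt T} \sum_{i=1}^T b(w_i \oplus \ell_i) \ \ge\ 6.\]
\end{definition}

Each distribution in the family determines $\ell$, so correctness is well defined.

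\subsection{An Influence Bound}

Once $\ell$ is fixed, a sample of $N$ examples is described by the matrix $\xi \in \bits^{N \times T}$ that records which shifts each example reveals. For $\theta \in [0, \pi/2]^T$, let $\mu_\theta$ be the distribution under which the entries $\xi_{ji}$ are independent with mean $t_i = \sin^2 \theta_i$. Write $\theta^{i \to 0}$ for $\theta$ with its $i$th coordinate replaced by $0$. Under $\theta^{i \to 0}$, the shift $\ell_i$ is never revealed.

The next lemma bounds the total effect of hiding one shift at a time. Its proof is a standard Fisher information calculation, with the arcsine prior familiar from Tardos's fingerprinting codes~\cite{Tar08}. It is important that the bound does not depend on $T$ or on the number of outputs.

\begin{lemma} \label{lem:influence}
Let $F : \bits^{N \times T} \to W$ be any function, and let $p(\theta)$ be the vector with entries $p_w(\theta) = \Pr_{\xi \sim \mu_\theta}[F(\xi) = w]$. If $\theta$ is uniform on $[0,\pi/2]^T$, then
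\[\sum_{i=1}^T \E_\theta \big\| p(\theta) - p(\theta^{i \to 0}) \big\|_2^2 \ \le\ 5N.\]
\end{lemma}

\begin{proof}
Each $p_w$ is a trigonometric polynomial in $\theta$. Fix $\theta \in (0, \pi/2)^T$. The functions
\[\chi_i(\xi) = \frac{\sum_{j=1}^N (\xi_{ji} - t_i)}{\sqrt{N t_i (1-t_i)}}, \qquad i = 1, \dots, T,\]
are orthonormal under $\mu_\theta$. Since $dt_i / d\theta_i = 2\sqrt{t_i(1-t_i)}$, the derivative of $\ln \mu_\theta(\xi)$ with respect to $\theta_i$ is $2\sqrt N \chi_i(\xi)$. Therefore
\[\partial_i p_w(\theta) = 2\sqrt N \E_{\xi \sim \mu_\theta}\big[\mathbb{I}[F(\xi) = w]\, \chi_i(\xi)\big].\]
Bessel's inequality gives $\sum_i (\partial_i p_w(\theta))^2 \le 4N p_w(\theta)$. Summing over $w$,
\begin{equation} \label{eq:gradient}
\sum_{i=1}^T \|\partial_i p(\theta)\|_2^2 \le 4N.
\end{equation}

Now integrate along coordinate $i$. With $\theta^{i \to y}$ defined in the obvious way, Cauchy--Schwarz gives
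\[\big\| p(\theta) - p(\theta^{i \to 0}) \big\|_2^2 = \Big\| \int_0^{\theta_i} \partial_i p(\theta^{i \to y})\, dy \Big\|_2^2 \le \theta_i \int_0^{\pi/2} \|\partial_i p(\theta^{i \to y})\|_2^2\, dy.\]
The last integral does not depend on $\theta_i$, so the right side has expectation $\frac{\pi}{4} \cdot \frac{\pi}{2} \cdot \E_\theta \|\partial_i p(\theta)\|_2^2$. By~\eqref{eq:gradient}, the sum over $i$ is at most $\pi^2 N / 2 \le 5N$.
\end{proof}

\subsection{Hardness for Replicable Algorithms}

Consider an algorithm for $\shift_{b,T}$ whose coins have been fixed. Let $p(\ell, \theta)$ be its output distribution on $N$ examples from $\cD_{\ell, t}$, where $t_i = \sin^2\theta_i$. Two independent runs both return $w$ with probability $p_w(\ell,\theta)^2$. The next lemma says that under these weights, the bias of the $i$th label is at most the influence of the $i$th shift, up to a negligible term. This is the only place where efficiency is used.

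\begin{lemma} \label{lem:bias}
Suppose the algorithm is computed by a circuit of size $s$. Fix $\theta$, an index $i$, all shifts other than $\ell_i$, and numbers $c_w \in [-1,1]$ for $w \in W$. Then for uniform $\ell_i$,
\[\E_{\ell_i} \sum_{w} p_w(\ell,\theta)^2\, c_w\, b(w_i \oplus \ell_i) \ \le\ \E_{\ell_i} \big\| p(\ell,\theta) - p(\ell,\theta^{i\to0}) \big\|_2^2 + 2\nu(s'),\]
where $s' = s + O(Nd)$.
\end{lemma}

\begin{proof}
Abbreviate $p = p(\ell,\theta)$ and $q = p(\ell, \theta^{i \to 0})$. The distribution $q$ does not depend on $\ell_i$. We substitute the identity
\[p_w^2 = (p_w - q_w)^2 + 2 q_w p_w - q_w^2\]
into the left side and treat the three terms separately. The first contributes at most $\E_{\ell_i} \|p - q\|_2^2$. The third contributes $0$, because $\E_{\ell_i} b(w_i \oplus \ell_i) = 0$ for every fixed $w$.

The second term contributes $2\sum_w q_w c_w \E_{\ell_i}[p_w\, b(w_i \oplus \ell_i)]$. For a fixed output $w$ and matrix $\xi$, define a circuit $\varphi_{w,\xi}$ as follows. On input $\sigma$, it sets $\ell_i = \sigma \oplus w_i$, forms the sample described by $\ell$ and $\xi$, runs the algorithm, and outputs $1$ exactly when the result is $w$. This circuit has size $s + O(Nd)$. The distribution of $\xi$ does not depend on $\ell_i$, so
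\[\Big| \E_{\ell_i}[p_w\, b(w_i \oplus \ell_i)] \Big| = \Big| \E_{\xi \sim \mu_\theta} \E_{\sigma} [\varphi_{w,\xi}(\sigma)\, b(\sigma)] \Big| \le \nu(s').\]
As $\sum_w q_w |c_w| \le 1$, the second term contributes at most $2\nu(s')$.
\end{proof}

A bound on the mean of $Z$ would not suffice, since rare and very negative values could hide typical positive ones. The coefficients $c_w$ let us bound a nonnegative function of $Z$ instead, by the leave-one-out argument used in Stein's method~\cite{Ste72}.

\begin{theorem} \label{thm:lower}
Let $b$ be an unpredictable labeling and let $T = \lambda^c$ for an integer $c \ge 1$. Suppose a polynomial-time, $1/3$-replicable algorithm solves $\shift_{b,T}$ with failure probability $1/3$ using $N$ samples. Then $N \ge \sqrt T / 6$ for all sufficiently large $\lambda$.
\end{theorem}

\begin{proof}
Call the algorithm $A$. Let $\psi(z) = \max\{-1, \min\{1, z\}\}$. The function $z\psi(z)$ is nonnegative, and it is at least $6$ when $z \ge 6$. Draw $\ell$, $\theta$ and the coins $r$ independently and uniformly, and set $t_i = \sin^2 \theta_i$. Draw independent samples $S, S' \sim \cD_{\ell,t}^N$. We bound
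\[\Phi = \E\Big[ \mathbb{I}[A(S;r) = A(S';r)] \cdot Z \psi(Z) \Big], \qquad \text{where } Z = Z(A(S;r), \ell),\]
from both sides.

The $t_i$ are independent, almost surely positive, and have mean $1/2$. By Hoeffding's inequality, $\cD_{\ell,t}$ belongs to the family except with probability $e^{-T/8}$. When it does, the two runs agree on a correct output with probability at least $1 - 1/3 - 1/3$. Thus
\begin{equation} \label{eq:phi-lower}
\Phi \ge 2(1 - e^{-T/8}).
\end{equation}

For the upper bound, consider any $w$ and $\ell$. Write $b_i = b(w_i \oplus \ell_i)$ and $Z_{-i} = Z - b_i/\sqrt T$, where $Z = Z(w,\ell)$. Because $\psi$ is $1$-Lipschitz,
\[Z\psi(Z) = \frac{1}{\sqrt T} \sum_i b_i \psi(Z) \le \frac{1}{\sqrt T} \sum_i b_i \psi(Z_{-i}) + \frac1T \sum_i b_i^2 \le \frac{1}{\sqrt T} \sum_i b_i \psi(Z_{-i}) + 1.\]
Let $p(\ell,\theta)$ be the output distribution of $A(\cdot\,; r)$, suppressing its dependence on $r$. Since $\sum_w p_w(\ell,\theta)^2 \le 1$,
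\[\Phi \le 1 + \frac{1}{\sqrt T} \sum_{i=1}^T \ \E_{r, \ell, \theta} \ \sum_w p_w(\ell,\theta)^2\, \psi(Z_{-i}(w,\ell))\, b(w_i \oplus \ell_i).\]
For fixed $w$, the number $c_w = \psi(Z_{-i}(w,\ell))$ does not depend on $\ell_i$. So Lemma~\ref{lem:bias} applies to each $i$, with $s' = \poly(\lambda)$. We then apply Lemma~\ref{lem:influence} for each fixed $r$ and $\ell$, and obtain
\begin{equation} \label{eq:phi-upper}
\Phi \le 1 + \frac{5N + 2T\nu(s')}{\sqrt T}.
\end{equation}
The term $T\nu(s')$ is negligible. Comparing~\eqref{eq:phi-lower} with~\eqref{eq:phi-upper} gives $5N \ge (1 - o(1))\sqrt T$.
\end{proof}

\begin{remark}
The constants $1/3$ are not special. For any constants $\rho + \beta < 1$, the same proof applies to $\rho$-replicable algorithms with failure probability $\beta$ once the threshold $6$ is replaced by $2/(1-\rho-\beta)$. This changes the private sample complexity below by a constant factor.
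\end{remark}

\subsection{Privately Solving $\shift_{b,T}$}

Let $b$ be the labeling~\eqref{eq:label}. Each example is responsible for one block of coordinates. It chooses the labels in its block by a halfspace sampling rule like those of Duchi, Jordan, and Wainwright~\cite{DJW13}, and then computes forward. We assume that $\eps \le 1$ is a power of two, so that the algorithm can be run exactly with fair coins.

\begin{algorithm}
\caption{Locally Private Algorithm for $\shift_{b,T}$}
\label{alg:private}
Partition $[T]$ into fixed blocks $I_1, \dots, I_n$, each of size at most $\lceil T/n \rceil$. The randomizer $R_j$ acts as follows on an example $x$.
\begin{enumerate}
\item Let $V = \{i \in I_j : x_i \ne \bot\}$. Draw $z \in \{\pm1\}^V$ uniformly.
\item If $\sum_{i \in V} z_i < 0$, then with probability $\eps/4$ replace $z$ by $-z$.
\item For $i \in V$, set $w_i = x_i \oplus \Fwd(z_i)$. For $i \in I_j \setminus V$, draw $w_i \in \bits^m$ uniformly.
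\item Output $(w_i)_{i \in I_j}$.
\end{enumerate}
\end{algorithm}

\begin{theorem} \label{thm:private}
Algorithm~\ref{alg:private} runs in polynomial time and is locally $(\eps,0)$-private. It solves $\shift_{b,T}$ with failure probability $\beta$ whenever
\[\frac{1600}{\eps^2}\Big(6 + 2\sqrt{\ln(1/\beta)}\Big)^2 \le n \le T.\]
\end{theorem}

\begin{proof}
After Step 2, the vector $z$ has density $1 + \frac{\eps}{4}\sgn(\sum_{i \in V} z_i)$, where $\sgn(0) = 0$. By Proposition~\ref{prop:forward}, the output of $R_j(x)$ has density
\begin{equation} \label{eq:density}
1 + \frac{\eps}{4} \sgn\Big( \sum_{i \in V} b(w_i \oplus x_i) \Big).
\end{equation}
This holds for every $x \in X$. The densities for any two examples have ratio at most $(1+\eps/4)/(1-\eps/4) \le 1+\eps \le e^\eps$, which proves privacy.

\medskip

Now let the examples come from a distribution $\cD_{\ell,t}$ in the family. Put $Y_j = \sum_{i \in I_j} b(w_i \oplus \ell_i)$. These variables are independent, and $Z = \sum_j Y_j / \sqrt T$. By~\eqref{eq:density}, conditioned on $V$, the vector of labels $y_i = b(w_i \oplus \ell_i)$ in block $j$ has density $1 + \frac\eps4 \sgn(\sum_{i \in V} y_i)$ on $\{\pm1\}^{I_j}$.

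We first bound the mean. A sum of $k$ uniform signs has second moment $k$ and fourth moment at most $3k^2$. By H\"older's inequality, its expected absolute value is at least $\sqrt{k/3}$. Using $|V| \le |I_j| \le 2T/n$, we get
\[\E[Y_j \mid V] \ge \frac\eps4 \sqrt{\frac{|V|}{3}} \ge \frac\eps4\, |V| \sqrt{\frac{n}{6T}}.\]
The expected sizes of the sets $V$ sum to $\sum_i t_i \ge T/4$. Hence
\[\E[Z] \ge \frac{\eps \sqrt n}{16\sqrt6} \ge \frac{\eps\sqrt n}{40} \ge 6 + 2\sqrt{\ln(1/\beta)}.\]

We next show concentration. The density of $y$ is $1$ plus an odd function. So every even function of $y$ has the same expectation as under uniform signs. In particular, $\E[\cosh(\tau Y_j)] = \cosh(\tau)^{|I_j|} \le e^{\tau^2 |I_j|/2}$ for all real $\tau$. By Jensen's inequality and the AM--GM inequality,
\[\E\big[e^{\tau (Y_j - \E Y_j)}\big] \le \E[e^{\tau Y_j}] \cdot \E[e^{-\tau Y_j}] \le \big(\E[\cosh(\tau Y_j)]\big)^2 \le e^{\tau^2 |I_j|}.\]
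Independence gives $\E[e^{\tau(Z - \E Z)}] \le e^{\tau^2}$, and so $\Pr[Z < \E Z - \alpha] \le e^{-\alpha^2/4}$ for $\alpha > 0$. Taking $\alpha = 2\sqrt{\ln(1/\beta)}$ shows that $\Pr[Z < 6] \le \beta$.
\end{proof}

With $T = \lambda^c$ we have $d = \Theta(\lambda^{c+1})$ and $\sqrt T = \Theta(d^{1/2 - 1/(2c+2)})$. Choose $c$ with $1/(2c+2) < \eta$. Then Theorem~\ref{thm:private} gives part 1 of Theorem~\ref{thm:main}, and Proposition~\ref{prop:reverse} with Theorem~\ref{thm:lower} gives part 3. We prove part 2 next.

\subsection{Correlated Sampling}

We identify a circuit $C$ with the distribution of its output on a uniform input. There is an exponential-time procedure $\CS$ such that, for random coins $r$, the output $\CS(C; r)$ is distributed as $C$ and
\[\Pr_r[\CS(C;r) \ne \CS(C';r)] \le 2\, \TV(C, C')\]
for all $C, C'$ with the same output length~\cite{Bro97, KT02, Hol09}. Following~\cite{GKM21, BGH23}, we apply it to a subsampled private algorithm. For our algorithms the analysis is short.

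Let $M = (R_1, \dots, R_n)$ be a local algorithm and let $k$ be a power of two. Given a sample $S$ of $nk$ examples, split it into $n$ groups of size $k$. Let $C_S$ be the circuit that runs each $R_j$ on an independently chosen uniform member of group $j$. If $S \sim \cD^{nk}$, then a draw from $C_S$ is distributed exactly as the output of $M$ on $n$ examples from $\cD$.

\begin{lemma} \label{lem:subsample}
Suppose that for all $j$ and $x$, the output of $R_j(x)$ is within total variation distance $\delta_0$ of a distribution whose density $g_{j,x}$ satisfies $\E_w[g_{j,x}(w)^2] \le 2$ for uniform $w$. Then for every $\cD$ and independent $S, S' \sim \cD^{nk}$,
\[\E[\TV(C_S, C_{S'})] \le n \Big( \frac{1}{\sqrt k} + 2\delta_0 \Big).\]
\end{lemma}

\begin{proof}
Both circuits sample product distributions, so it suffices to bound the distance in one block $j$. Let $\bar g$ and $\bar g'$ be the averages of $g_{j,x}$ over group $j$ of $S$ and of $S'$. For each $w$, the values $\bar g(w)$ and $\bar g'(w)$ are independent averages of $k$ i.i.d.\ copies of the same variable. Thus
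\[\E_{S,S',w}\big[(\bar g(w) - \bar g'(w))^2\big] \le \frac2k \E_{x, w}\big[g_{j,x}(w)^2\big] \le \frac4k.\]
The expected distance in block $j$ is at most $\frac12 \E|\bar g(w) - \bar g'(w)| + 2\delta_0 \le 1/\sqrt k + 2\delta_0$.
\end{proof}

By~\eqref{eq:density}, Algorithm~\ref{alg:private} satisfies the hypothesis with $\delta_0 = 0$. For $k \ge 4n^2/\rho^2$, the algorithm $S \mapsto \CS(C_S; r)$ is therefore $\rho$-replicable, and it has the same failure probability as Algorithm~\ref{alg:private}. For constant $\rho$ and $\beta$ it uses $O(1)$ samples. This completes the proof of Theorem~\ref{thm:main}.

It follows that even a weak form of correlated sampling is hard.

\begin{definition}
An algorithm $\CS$ is a \emph{weak correlated sampler} if there is a constant $\gamma > 0$ such that, for all circuits $C, C'$ of the same size and output length:
\begin{enumerate}
\item The distribution of $\CS(C; r)$ is within total variation distance $1/6$ of $C$.
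\item If $\TV(C, C') \le \gamma$, then $\Pr_r[\CS(C;r) \ne \CS(C';r)] \le 1/6$.
\end{enumerate}
\end{definition}

\begin{theorem} \label{thm:cs}
If one-way permutations exist, then no weak correlated sampler runs in polynomial time.
\end{theorem}

\begin{proof}
Suppose $\CS$ does. Take Algorithm~\ref{alg:private} with $T = \lambda$, $\eps = 1$, $\beta = 1/6$ and $n = O(1)$. Let $k$ be the least power of two above $(12n/\gamma)^2$, and pad the circuits $C_S$ to a common size. By Lemma~\ref{lem:subsample} and Markov's inequality, $\TV(C_S, C_{S'}) > \gamma$ with probability at most $1/6$. So $S \mapsto \CS(C_S; r)$ is a polynomial-time, $1/3$-replicable algorithm with failure probability at most $1/3$. It uses $nk = O(n^3) = O(1)$ samples, contradicting Theorem~\ref{thm:lower}.
\end{proof}

Appendix~\ref{app:regular} extends the separation and Theorem~\ref{thm:cs} to regular one-way functions.

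\subsection{Comparison to~\cite{BGH23}} \label{sec:comparison}

The examples in the separation of~\cite{BGH23} are ciphertexts. A private algorithm hides which ciphertext it used by rerandomizing it. A replicable algorithm would have to settle on a canonical ciphertext, and this would let it test whether two ciphertexts encrypt the same bit. The argument rests on the difficulty of telling close distributions from far ones.

Our argument needs no such difficulty. By~\eqref{eq:density}, everyone knows that the output distributions of a randomizer are close to one another. What is hard is to couple them. The proof also relativizes. Relative to a random permutation and a $\mathrm{PSPACE}$ oracle, one-way permutations exist but key agreement does not~\cite{IR89, GT00}. So there is a relativized world without public-key encryption in which the conversion of Theorem~\ref{thm:known} cannot be made efficient.

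The positive result of~\cite{BGH23} constructs an efficient correlated sampler when one-way functions do not exist, in the sense that even non-uniformly computable functions can be inverted. Theorem~\ref{thm:cs} and Theorem~\ref{thm:regular} below give a partial converse: an efficient correlated sampler implies that no regular function is one-way.

The separation of~\cite{BGH23} remains stronger than ours in its conclusion. Their problem has no efficient replicable algorithm at all, whereas $\shift_{b,T}$ has one that uses $\poly(T)$ samples. Indeed, at least $T/8$ coordinates have $t_i \ge 1/8$. Running the replicable heavy hitters algorithm of~\cite{ILPS22} on every coordinate yields a replicable set of shifts that includes these. One can then give label $+1$ to all of the corresponding states, and choose the remaining $w_i$ uniformly. If sample sizes must be independent of $d$, as in the uniform model discussed in~\cite{Bun20}, then Theorem~\ref{thm:main} does separate efficient private solvability from efficient replicable solvability outright.

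\section{Conclusion}

We have shown that regular one-way functions rule out every efficient conversion from privacy to replicability whose sample cost is polynomial in that of the private algorithm. One-way permutations rule out every dimension-independent sample cost. Several questions remain.

\paragraph{Arbitrary one-way functions.} Our private algorithms need a forward step whose output has polynomially bounded density, and we use regularity only to construct such a step. Does every one-way function rule out efficient correlated sampling?

\paragraph{Superpolynomial gaps.} Can a symmetric primitive give a problem that is efficiently and privately solvable, but has no efficient replicable algorithm even with $\poly(d)$ samples? We do not know the answer even relative to a random oracle.

\paragraph{PAC learning.} Checking a solution to $\shift_{b,T}$ involves the unpredictable labeling, while a PAC learner can test a hypothesis on its own examples. Do one-way permutations give a similar gap for binary classification?

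\appendix

\section{Separation from Regular One-Way Functions} \label{app:regular}

Let $f$ be a one-way function on $\bits^\lambda$ for which every image has exactly $R = R(\lambda)$ preimages. We assume that $\kappa = \lfloor \log_2 R \rfloor$ is computable in polynomial time, as it is for injective $f$. If it is not, the private algorithm takes $\kappa$ as $O(\log \lambda)$ bits of advice. The conclusion about correlated sampling holds in either case, because the proof of Theorem~\ref{thm:lower} applies to polynomial-size circuits.

\begin{theorem} \label{thm:regular}
Given such an $f$, there is an unpredictable labeling $b$ with the following property. Let $T = \lambda^c$ for an integer $c \ge 10$, and let $\eps, \beta \in (0,1]$ be constants. For all large $\lambda$, a polynomial-time, locally $(\eps, 5T2^{-\lambda})$-private algorithm solves $\shift_{b,T}$ with failure probability $\beta$ using $O(\lambda^9)$ samples. Moreover, no weak correlated sampler runs in polynomial time.
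\end{theorem}

The state length $m$ is a fixed polynomial in $\lambda$ that does not depend on $c$. So Theorem~\ref{thm:main-regular} follows from Theorems~\ref{thm:regular} and~\ref{thm:lower} by taking $c$ large.

We begin by hashing both the input and the output of $f$, a technique familiar from~\cite{HILL99}. Let $h_1$ map inputs of $f$ to $\bits^\kappa$, and let $h_2$ map outputs of $f$ to $\bits^{\lambda-\kappa}$. Draw them independently from $\lambda$-wise independent families, given by truncated random polynomials over a binary field. The description of $h = (h_1,h_2)$ is then a uniform bit string. Define
\[f_h(u) = \big(h_1(u),\ h_2(f(u))\big) \in \bits^\lambda.\]
Call $h$ \emph{good} if $f_h$ is at most $\lambda^2$-to-one, and let $\zeta$ be the probability that $h$ is not good.

\begin{lemma} \label{lem:hashed}
For large $\lambda$ we have $\zeta \le 2^{-\lambda}$. The function $(h,u) \mapsto (h, f_h(u))$ is one-way.
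\end{lemma}

\begin{proof}
The function $f$ has $2^\lambda / R \le 2^{\lambda - \kappa}$ images. By a union bound, $h_2$ maps some $\lambda$ of them to a common value with probability at most $2^\lambda/\lambda!$. There are at most $2^\lambda$ pairs consisting of an image of $f$ and a value of $h_1$. For each pair, the probability that $\lambda$ preimages of that image take that value is at most $\binom{R}{\lambda} 2^{-\kappa\lambda} \le 2^\lambda / \lambda!$. If none of these events occurs, then $h$ is good. So $\zeta \le 2 \cdot 4^\lambda/\lambda! \le 2^{-\lambda}$ for large $\lambda$.

Suppose a circuit $J$ inverts $(h, f_h(u))$ with probability $\alpha$. For good $h$, the density of $f_h(u)$ is at most $\lambda^2$. Hence $J$ finds a preimage of $(h,y)$, for uniform $h$ and $y$, with probability at least $(\alpha - \zeta)/\lambda^2$.

To invert $f(u)$, draw $h$ and $y_1 \in \bits^\kappa$ uniformly, and run $J$ on $h$ and $(y_1, h_2(f(u)))$. Fix $h$, and fix a string $y$ on which $J$ returns a preimage $u'$. Consider the event that $f(u) = f(u')$ and $y_1$ equals the first $\kappa$ bits of $y$. This event has probability $R 2^{-\lambda} \cdot 2^{-\kappa} \ge 2^{-\lambda}$. When it occurs, $J$ is run on $y$ and returns a preimage of $f(u)$. These events are disjoint for different $y$. So we invert $f$ with probability at least $(\alpha-\zeta)/\lambda^2$, and $\alpha$ must be negligible.
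\end{proof}

For $z \in \{\pm1\}$, let $\Fwd(z)$ draw $h$, $u$ and $v \in \bits^\lambda$ uniformly and output the state $(h, f_h(u), v, a)$, where $(-1)^{\langle u,v\rangle + a} = z$. Define $q_z$ to be the density of this output on states with good $h$, and to be $1$ on all other states. Since $h$ is uniform, $q_z$ is itself a density, and it is within total variation distance $\zeta$ of $\Fwd(z)$. For good $h$,
\begin{equation} \label{eq:q}
q_z(h,y,v,a) = 2 \cdot \big|\{u : f_h(u) = y \text{ and } (-1)^{\langle u, v\rangle + a} = z\}\big|.
\end{equation}
Thus $0 \le q_z \le B$, where $B = 2\lambda^2$. Define $b = (q_{+1} - q_{-1})/B$.

\begin{lemma} \label{lem:soft-label}
The function $b$ is an unpredictable labeling, and $\E[b(\Fwd(+1))] \ge 1/B$.
\end{lemma}

\begin{proof}
Clearly $|b| \le 1$ and $b$ has mean zero. By Lemma~\ref{lem:hashed} and the Goldreich--Levin theorem, $\Fwd(+1)$ and $\Fwd(-1)$ are computationally indistinguishable. So are the distributions with densities $q_{+1}$ and $q_{-1}$, as $\zeta$ is negligible. The distinguishing advantage of a circuit $\varphi$ is $B\,|\E_\sigma[\varphi(\sigma)b(\sigma)]|$, so $b$ is unpredictable.

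For good $h$, equation~\eqref{eq:q} gives
\[(q_{+1} - q_{-1})(h,y,v,a) = 2(-1)^a \sum_{u \in f_h^{-1}(y)} (-1)^{\langle u,v\rangle}.\]
The square of this quantity averages to $4|f_h^{-1}(y)|$ over $v$, and then to $4$ over $y$. So $\E_\sigma[(q_{+1} - q_{-1})^2] = 4(1-\zeta)$. Flipping $a$ exchanges $q_{+1}$ and $q_{-1}$, so these two functions have the same second moment. Since $b$ vanishes when $h$ is not good,
\[\E[b(\Fwd(+1))] = \frac1B \E_\sigma[q_{+1}(q_{+1} - q_{-1})] = \frac{1}{2B}\E_\sigma[(q_{+1} - q_{-1})^2] = \frac{2(1-\zeta)}{B} \ge \frac1B. \qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
Partition $[T]$ into $n \le T$ blocks of size at most $L = \lceil T/n \rceil \le 2T/n$. Let $\omega$ be the largest power of two that is at most $\eps/(8B\sqrt{L\lambda})$. On example $x$, the randomizer $R_j$ treats the coordinates $i$ of its block independently. If $x_i \ne \bot$, then with probability $\omega$ it sets $w_i = x_i \oplus \Fwd(+1)$. In all other cases it draws $w_i$ uniformly.

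To prove privacy, consider the ideal randomizer that samples from $q_{+1}$ in place of $\Fwd(+1)$. On every input, it is within total variation distance $T\zeta$ of $R_j$. Each of its coordinates has density in $[1-\omega, 1+\omega B]$, and so is purely $\eps_0$-differentially private for $\eps_0 = 2\omega B \le \eps/(4\sqrt{L\lambda})$. The advanced composition theorem~\cite{DRV10} states that $L$ such mechanisms are together
\[\Big(\eps_0\sqrt{2L\ln(1/\delta')} + L\eps_0(e^{\eps_0}-1),\ \delta'\Big)\text{-differentially private}\]
for every $\delta' \in (0,1)$. For $\delta' = e^{-\lambda}$, the first parameter is at most $\sqrt2\eps/4 + \eps/8 \le \eps$. Hence $R_j$ is $(\eps,\delta)$-differentially private with $\delta = e^{-\lambda} + (1+e^\eps)T\zeta \le 5T2^{-\lambda}$.

To prove accuracy, let the examples come from $\cD_{\ell,t}$ in the family. The labels $b(w_i \oplus \ell_i)$ are independent and lie in $[-1,1]$. By Lemma~\ref{lem:soft-label}, the $i$th label has mean at least $t_i \omega/B$. Therefore
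\[\E[Z] \ge \frac{\omega\sqrt T}{4B} \ge \frac{\eps\sqrt n}{64B^2\sqrt{2\lambda}}.\]
Some $n = O(B^4\lambda) = O(\lambda^9)$ makes this at least $6 + \sqrt{2\ln(1/\beta)}$. Hoeffding's inequality then gives $\Pr[Z < 6] \le \beta$.

Finally, the density of the ideal randomizer has second moment at most $(1+\omega^2B^2)^L \le e^{1/64} \le 2$. So Lemma~\ref{lem:subsample} applies with the negligible value $\delta_0 = T\zeta$. Given a polynomial-time weak correlated sampler, the proof of Theorem~\ref{thm:cs} now produces a polynomial-time, $1/3$-replicable algorithm for $\shift_{b,T}$ with failure probability $1/3$. It uses $O(n^3) = O(\lambda^{27})$ samples. For $c = 56$, this contradicts Theorem~\ref{thm:lower}.
\end{proof}

\end{document}
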